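\documentclass[aps,a4paper,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Dim}{\mathcal{D}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{{\rm op}}

\begin{document}

\title{Collective memory in mean-field networks of noisy binary synapses:\\
how much survives, and for how long}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the information that collective dynamics can preserve in a network of
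$N$ binary synapses whose flip rates are all at least $\kappa>0$.
The interactions enter through one number, the collective dimension $\Dim$:
the Gaussian mean square of a seminorm in which the rates, in units of $\kappa$, are 1-Lipschitz.
For mean-field rules of bounded gain on $n$ neurons, such as the competitive rule of Luck and Mehta,
$\Dim=O(n)$. No detailed balance, homogeneity or stability is assumed.
We prove that stored information decays exponentially down to a level $O(\Dim\ln(1+N/\Dim))$,
at essentially the rate of isolated synapses flipping at rate $\kappa$.
When $\Dim/N\to0$, power-law forgetting can therefore involve only a vanishing amount of
information per synapse, even at criticality.
We also find the optimum after this transient.
For large $N$, $\ln N\le\Dim\le N/\ln^2N$ and $\kappa t\le\e^{cN}$,
the best network for a given delay $t$ retains
$\Dim\ln[N/(\Dim+\ln(1+\kappa t))]$ nats, up to universal factors.
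Independent critical or tricritical Luck--Mehta modules attain the order of the first bound
over a polynomial range of times.
\end{abstract}

\maketitle

\section{Introduction}

Memories outlast the molecules from which synapses are built~\cite{crick}.
They also survive continued learning, which quickly overwrites simple binary synapses~\cite{amit}.
The usual theoretical remedy is to give each synapse hidden internal states~\cite{fusi,benna}.
The limits of this remedy have been studied in general:
Lahiri and Ganguli~\cite{lahiri} bound the memory curves of all models of independent
Markovian synapses with a given number of states.

Luck and Mehta~\cite{lm} proposed another remedy, reviewed in~\cite{mehta}.
Their synapses are binary and noisy, but they cooperate and compete through the neurons they share.
The mean synaptic strength relaxes as $1/t$ on a critical manifold,
and as $1/\sqrt t$ at a tricritical point, whereas a single synapse always relaxes exponentially.
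They suggested that distributed patterns may display all time scales between these extremes,
so that collective dynamics could take the place of hidden states.
The case of distributed patterns was left open.
The underlying question goes beyond any particular rule:
{\it how much of what is written in a mean-field synaptic network can its dynamics preserve,
and for how long?}

Earlier work treats neighbouring situations.
Suitably wired noisy elements can store an extensive amount of information
by running an error-correcting code~\cite{taylor}.
Information decays exponentially when interactions are weak compared with noise~\cite{evans,pw},
but this condition excludes critical and multistable networks.
The usual error estimates for mean-field limits grow exponentially with time
unless some stability is assumed (see e.g.~\cite{gwb}).
At equilibrium, mean-field Gibbs measures are known to be mixtures of nearly product
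measures, with controlled free energies~\cite{cd,eldan1,austin,jkr,augeri,eldan2}.
The result closest in form to ours is Eldan's bound, rank times logarithm, on the mean-field error
for the free energy of an Ising model~\cite{eldan2}.
Plasticity rules, however, need not have a Hamiltonian,
and memory is a property of the dynamics between two times.

The aim of this paper is to answer the question for all networks of $N$ binary synapses
whose flip rates are at least $\kappa>0$.
We measure the interactions by a collective dimension $\Dim$, defined by the Lipschitz
condition~(\ref{lip}) below. For mean-field rules of bounded gain,
it is at most proportional to the number of {\it neurons}.
Let $\Cp(t)$ be the largest amount of information that the state at time $t$ can carry about the initial state.
Our main bound (Theorem~\ref{main}) is that, for every $0<\eta\le1/2$,
\beq
\Cp(t)\le N\e^{-4(1-\eta)\kappa t}\ln2+\frac{C}{\eta}\,\Dim\ln\Bigl(1+\frac N\Dim\Bigr),
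\label{intro}
\eeq
with $C$ a universal constant. Here $4\kappa$ is the rate at which isolated synapses
flipping at rate $\kappa$ lose information.
A fully connected network of $n$ neurons with bounded gain thus keeps only $O(n\ln n)$
of its roughly $n^2/2$ bits beyond a time of order $\ln n$,
whether it is critical, multistable or chaotic.

We then determine, up to universal factors, the best possible value of the second term
at every delay up to $\kappa t=\e^{cN}$, for large $N$ and $\ln N\le\Dim\le N/\ln^2N$
(Theorem~\ref{frontier}). As in~\cite{lahiri}, the optimal network may depend on the delay.
We also show that independent critical modules of the kind found in~\cite{lm}
attain the order of the second term of~(\ref{intro}) over a polynomial range of times.

The proof of~(\ref{intro}) builds on Yau's relative entropy method~\cite{yau}.
The new step is to compare the network with a mixture of product measures
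which is optimised afresh at every instant, for a cost akin to
Wyner's common information and its relaxed version~\cite{wyner,gs}.
Together with a theorem of Talagrand~\cite{tal}, optimality forces the mean-field approximation
to be accurate within the mixture. The errors then add up linearly in time.
The guiding picture is that of finite-dimensional attractors in dissipative systems~\cite{cft}.

Section~\ref{model} defines the class of networks.
Section~\ref{mf} proves the main bound, and Section~\ref{long} deals with long delays and with optimality.
Section~\ref{landf} draws the consequences for stored patterns and for critical dynamics.
Section~\ref{disc} discusses the scope of the results.

\section{The model}
\label{model}

Entropies $H$, mutual informations $I$ and relative entropies $\KL$ are in nats.
The Euclidean norm is $|\cdot|$.
Unless otherwise stated, $C$ and $c$ are positive universal constants which may change from line to line.

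\subsection{Synaptic plasticity dynamics}

A configuration is $\s=(\s_1,\dots,\s_N)\in\{-1,+1\}^N$. It evolves as a Markov process:
\beq
\s_e=-1\to+1\ \mbox{ with rate }r_e^+(t,\s),\qquad
\s_e=+1\to-1\ \mbox{ with rate }r_e^-(t,\s).
\eeq
The rates are piecewise continuous in $t$ and bounded on bounded time intervals.
We collect them into a vector $r(t,\s)\in\mathbb R^{2N}$.
Spontaneous relaxation is expressed by the assumption
\beq
r_e^\pm(t,\s)\ge\kappa>0.
\label{noise}
\eeq
The {\it capacity} at delay $t$ is
\beq
\Cp(t)=\max I(\s(0);\s(t)),
\eeq
where the maximum is over all laws of $\s(0)$.
It bounds the performance of every learning protocol ending at time $0$, with every readout.
By data processing it is non-increasing in $t$.

\subsection{Collective dimension}

Let $Z$ be a standard Gaussian vector in $\mathbb R^N$, and let $\Dim>0$.
We say that the network has {\it collective dimension at most} $\Dim$
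if there is a seminorm $\|\cdot\|$ on $\mathbb R^N$ such that
\beq
|r(t,\s)-r(t,\s')|\le\kappa\|\s-\s'\|\quad\mbox{for all }t,\s,\s',
\qquad\E\|Z\|^2\le\Dim.
\label{lip}
\eeq
Thus $\Dim$ measures how strongly microscopic noise can feed back on the rates.
The mean-field regime is $\Dim\ll N$.

Input signals added to the rates do not affect~(\ref{lip}).
Our upper bounds also apply to random inputs independent of $\s(0)$, such as later memories,
provided that every realisation obeys~(\ref{noise}) and~(\ref{lip}).
Indeed, conditioning on such inputs can only increase $I(\s(0);\s(t))$.

\subsection{Examples}
\label{examples}

Let the synapses be the directed bonds $(ij)$ of a graph on $n$ neurons.

\subsubsection{Rules based on local averages}

Attach to each neuron $i$, of degree $D_i$, the averages of $\s$ over $q$ sets of synapses,
each of size at least $\theta D_i$.
Suppose that the pair $r^\pm_{ij}$ is an $L$-Lipschitz function of the averages attached to $i$ and $j$.
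Writing $\bar x_{i,a}$ for the corresponding averages of a vector $x$, we may take
\beq
\|x\|^2=\frac{L^2}{\kappa^2}\sum_{i}D_i\sum_{a=1}^q\bar x_{i,a}^2,
\qquad\Dim=\frac{qL^2}{\theta\kappa^2}\,n.
\eeq

The mechanisms of~\cite{lm}, written without assuming spatial homogeneity, are of this kind.
Let $J_i$ be the mean strength of the synapses touching $i$.
Let the activity $A_i$ be $\eps$ times the mean strength of those entering $i$, with $|\eps|\le1$.
With $a_{ij}=(1+A_i)(1-A_j)/4$, the spontaneous, Hebbian and polarity-driven mechanisms give
\begin{align}
r^+_{ij}&=\Omega+S_{ij}(t)+\frac\alpha2(1+A_iA_j)
+\frac\beta2\bigl[a_{ij}(1+J_i)+a_{ji}(1+J_j)\bigr],\nonumber\\
r^-_{ij}&=\omega+s_{ij}(t)+\frac\alpha2(1-A_iA_j)
+\frac\gamma2\bigl[a_{ij}(1-J_i)+a_{ji}(1-J_j)\bigr].
\label{lmrates}
\end{align}
For $\Omega,\omega>0$ and non-negative signals $S_{ij},s_{ij}$, we can take
$\kappa=\min(\Omega,\omega)$ and $\Dim=O(n)$.
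This holds on any graph, dense or sparse, where each in-degree is at least a fixed fraction of the degree.

\subsubsection{Rules based on recurrent activity or on motifs}

View $\s$ as an $n\times n$ matrix, with zeros where there is no synapse.
The operator norm of the corresponding Gaussian matrix obeys $\E\|Z\|_\op^2\le Cn$. Hence a rule of {\it gain} $G$,
\beq
|r(t,\s)-r(t,\s')|\le\kappa G\|\s-\s'\|_\op,
\label{gain}
\eeq
has collective dimension at most $CG^2n$. Here are two families with $G=O(1)$.

First, let the activities solve the recurrent equations
$A_i=f\bigl(n^{-1}\sum_{j\to i}(a+b\s_{ji})A_j\bigr)$,
where $|f|\le1$ and $(|a|+|b|)\,{\rm Lip}(f)<1$.
Subtracting the equations for $\s$ and $\s'$ gives $|A-A'|=O(n^{-1/2}\|\s-\s'\|_\op)$.
Rates which are Lipschitz functions of $(A_i,A_j)$ therefore obey~(\ref{gain}).

Second, fix an oriented simple graph with two non-adjacent roots.
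Let each of its edges carry either $\s$ or a fixed matrix with entries in $[-1,1]$.
Place the roots at $i,j$, and average the product of the entries over all positions of the other vertices.
An example of such a motif density is $n^{-1}\sum_k\s_{ik}\s_{kj}$.
Its change between $\s'$ and $\s$ telescopes into terms where one edge carries $x=\s-\s'$.
Freeze the non-root vertices outside that edge.
If the edge avoids the roots, each entry is $n^{-2}u^Txv$ with $|u|,|v|\le\sqrt n$.
If it touches a root, the term is $n^{-1}xY$, up to transpositions and a bounded diagonal factor,
where $Y$ has entries in $[-1,1]$.
In both cases the Euclidean norm over $(i,j)$ is at most $\|x\|_\op$.
Lipschitz functions of finitely many motif densities thus obey~(\ref{gain}).

\section{Mean-field dynamics}
\label{mf}

From now on we assume~(\ref{noise}) and~(\ref{lip}).
In the lemmas and proofs of Sections~\ref{mf} and~\ref{long} we use time units where $\kappa=1$.

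\subsection{Mean-field equations}

For $m\in(-1,1)^N$, let $\pi_m$ be the product measure with mean $m$,
and let $\bar r(t,m)$ be the average of $r(t,\cdot)$ under $\pi_m$. The mean-field equations are
\beq
\frac{\dd m_e}{\dd t}=\bar r_e^+(t,m)(1-m_e)-\bar r_e^-(t,m)(1+m_e).
\label{ode}
\eeq
Their solutions stay in $(-1,1)^N$.
Along a solution, $\pi_{m(t)}$ is the law of independent synapses with rates $\bar r(t,m(t))$.

\begin{lemma}
\label{basic}
{\rm(a)} If $\Delta$ is diagonal with entries in $[0,\rho]$, then $\E\|\Delta Z\|^2\le\rho^2\Dim$.

{\rm(b)} Under any product measure on $\{-1,+1\}^N$, $\E\|\s-\E\s\|^2\le2\pi\Dim$.

{\rm(c)} For all $t,\s,m$, we have $|r(t,\s)-\bar r(t,m)|^2\le2\|\s-m\|^2+4\pi\Dim$.
\end{lemma}

\begin{pf}
If $X$ has independent symmetric coordinates, $\E\|\Delta X\|^2$ is convex and even in each
diagonal entry of $\Delta$. It is therefore non-decreasing in the modulus of each entry, which gives (a).
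Let $\s'$ be an independent copy of $\s$, and $\chi$ a vector of independent uniform signs.
Jensen's inequality and the same monotonicity give
$\E\|\s-\E\s\|^2\le\E\|\s-\s'\|^2\le4\E\|\chi\|^2$.
Conditioning $Z$ on its signs gives $\E\|\chi\|^2\le(\pi/2)\Dim$, whence (b).
Finally $|r(t,\s)-\bar r(t,m)|\le\|\s-m\|+\E_{\pi_m}\|\s'-m\|$, which gives (c).
\end{pf}

\subsection{Contraction of the relative entropy}

Fix $0<\eta\le1/2$ and put $\Gamma=4(1-\eta)$.
The next lemma combines Yau's inequality~\cite{yau} with the contraction of relative entropy
by binary noise~\cite{ag}.

\begin{lemma}
\label{contract}
Let $\nu_t$ be the law of the network, from any initial law, and let $m(t)$ solve~{\rm(\ref{ode})}.
Then $R(t)=\KL(\nu_t\|\pi_{m(t)})$ obeys, for almost all $t>0$,
\beq
\frac{\dd R}{\dd t}\le-\Gamma R+\frac1\eta\,\E_{\nu_t}|r(t,\s)-\bar r(t,m(t))|^2.
\eeq
\end{lemma}

\begin{pf}
For $t>0$ the density $f=\nu_t/\pi_{m(t)}$ is positive.
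Let $\s^e$ be $\s$ with synapse $e$ flipped, and $z_e=f(\s^e)/f(\s)$.
Let $c_e$ and $\bar c_e$ be the rates of this flip in the true and the independent dynamics.
The two master equations give
\beq
\frac{\dd R}{\dd t}=\E_{\nu_t}\sum_e\bigl[c_e\ln z_e-\bar c_e(z_e-1)\bigr].
\eeq
This is linear in the rates. Write $c_e=1-\eta+b_e$ and $\bar c_e=1-\eta+\bar b_e$,
so that $b_e,\bar b_e\ge\eta$. The terms in $b_e,\bar b_e$ are bounded by means of
\beq
\sup_{z>0}\,[b\ln z-\bar b(z-1)]=b\ln\frac b{\bar b}-b+\bar b\le\frac{(b-\bar b)^2}{\bar b}.
\label{poisson}
\eeq
They produce the last term of the lemma.

What remains is the sum over $e$ of the derivative of $R$ when synapse $e$ alone flips,
at rate $1-\eta$, in both measures.
By the chain rule, $R$ is the relative entropy of the other synapses, which does not change, plus
\[
R_e=\E\,\phi\bigl(\E[\s_e\,|\,\s_{e'},e'\ne e],\,m_e\bigr),\qquad
\phi(a,b)=\int_b^a\frac{a-x}{1-x^2}\,\dd x.
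\]
Here $\phi(a,b)$ is the relative entropy between binary laws with means $a$ and $b$.
In a time $s$ both means are multiplied by $\rho=\e^{-2(1-\eta)s}$,
and the integral shows that $\phi(\rho a,\rho b)\le\rho^2\phi(a,b)$.
The derivative is thus at most $-\Gamma R_e$.
By convexity, conditioning only on $e'<e$ cannot increase $R_e$,
and the resulting terms add up to $R$. Hence $\sum_eR_e\ge R$.
\end{pf}

\subsection{Optimal descriptions of the network}

Along a single solution of~(\ref{ode}), the last term of Lemma~\ref{contract} can exceed $\Gamma R$,
for instance near an unstable fixed point.
We therefore allow many solutions, and pay for the choice among them.

A {\it description} at time $t$ is a random variable $W$ with finitely many values,
jointly distributed with $(\s(0),\s(t))$, together with a vector $m_w\in(-1,1)^N$ for each value $w$.
Its {\it defect} is
\beq
K=\E\,\KL\bigl({\rm Law}(\s(t)\,|\,\s(0),W)\,\big\|\,\pi_{m_W}\bigr)
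=-\E\ln\pi_{m_W}(\s(t))-H(\s(t)\,|\,\s(0),W).
\label{defect}
\eeq
For $0<\lambda\le1$ its {\it cost} is $H(W)+\lambda K$.
Let $\Phi(t,\lambda)$ be the infimum of the cost over all descriptions.
Since $I(\s(0);\s(t))\le H(W)+I(\s(0);\s(t)|W)\le H(W)+K$, and since we may take $W$ constant and $m=0$,
\beq
I(\s(0);\s(t))\le\Phi(t,1),\qquad\Phi(0,\lambda)\le\lambda N\ln2.
\label{ends}
\eeq

The key point is that a nearly optimal description is automatically accurate in every seminorm.

\begin{lemma}
\label{tight}
Consider a description of cost at most $\Phi(t,\lambda)+1$.
For each $w$, let $\|\cdot\|_w$ be any seminorm with $\E\|Z\|_w^2\le\Dim$. Then
\beq
\E\|\s(t)-m_W\|_W^2\le\frac{C\Dim}\lambda.
\eeq
\end{lemma}

\begin{pf}
We use the convex hull form of Talagrand's majorising measure theorem~\cite{tal}.
It states that a compact symmetric set $T\subset\mathbb R^N$ lies in the closed convex hull
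of vectors $\pm a_1,\pm a_2,\dots$ with
$|a_j|\sqrt{\ln(j+1)}\le C\,\E\sup_{a\in T}\langle a,Z\rangle$.
Apply it to the dual unit ball of $\|\cdot\|_w$, and put $L_j=2\ln(j+1)>1$.
We obtain unit vectors $u_j$, depending on $w$, such that
\beq
\|x\|_w^2\le C\Dim\,\sup_{j\ge1}y_j(x)^2,\qquad y_j(x)=\frac{\langle u_j,x\rangle}{\sqrt{L_j}}.
\label{hull}
\eeq
Let $\mathcal V_w$ be the set of vectors $k\sqrt{L_j}\,u_j$, with $j\ge1$ and $k\in\mathbb Z$. It satisfies
\beq
\sum_{v\in\mathcal V_w}\e^{-|v|^2}\le1+2\sum_{j\ge1}\sum_{k\ge1}(j+1)^{-2k}=\frac52<\e.
\label{kraft}
\eeq

Put $x=\s(t)-m_W$. Choose $V\in\mathcal V_W$, as a function of $(\s(t),W)$, so as to maximise
\[
g=2\sqrt\lambda\,\langle V,x\rangle-4|V|^2.
\]
The maximum exists, since only finitely many vectors give $g\ge0$, and $V=0$ is one of them.
The vector $k\sqrt{L_j}\,u_j$ gives the value
$L_j[\lambda y_j^2/4-4(k-\sqrt\lambda\,y_j/4)^2]$.
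Taking for $k$ the integer nearest to $\sqrt\lambda\,y_j/4$, and using $L_j>1$ and $g\ge0$, we find
\beq
g\ge\frac\lambda4\sup_jy_j(x)^2-1.
\label{glower}
\eeq

Now refine the description. Replace $W$ by $(W,V)$, and replace $\pi_{m_W}$ by the product measure
proportional to $\pi_{m_W}(\s)\e^{\langle z,\s\rangle}$, with $z=2V/\sqrt\lambda$.
Hoeffding's lemma gives $\E_{\pi_m}\e^{\langle z,\s-m\rangle}\le\e^{|z|^2/2}$.
The first term on the right of~(\ref{defect}) therefore increases by at most
$\E[|z|^2/2-\langle z,x\rangle]$.
The conditional entropy in~(\ref{defect}) decreases by at most $H(V|W)$,
and $H(W)$ increases by $H(V|W)$.
By~(\ref{kraft}) and Gibbs' inequality, $H(V|W)\le\E|V|^2+1$.
The cost thus changes by at most
\[
(1+\lambda)(\E|V|^2+1)+2\E|V|^2-2\sqrt\lambda\,\E\langle V,x\rangle\le2-\E g.
\]
It cannot decrease by more than $1$. Hence $\E g\le3$,
and~(\ref{glower}) gives $\E\sup_jy_j^2\le16/\lambda$. Now use~(\ref{hull}).
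\end{pf}

\subsection{The bound on the capacity}

\begin{lemma}
\label{prop}
For every initial law, every $t\ge0$ and every $0<\lambda\le1$,
\beq
\Phi(t,\lambda)\le\lambda N\e^{-\Gamma t}\ln2+\frac C\eta\,\Dim\,t.
\eeq
\end{lemma}

\begin{pf}
Put $\lambda_s=\lambda\e^{-\Gamma(t-s)}$, and divide $[0,t]$ into steps of length $\delta\le1$.
At a grid time $s$, choose a description of cost at most $\Phi(s,\lambda_s)+\delta^2$.
Run the network from $\s(s)$ with fresh randomness, keep $W$, and let each $m_w$ evolve by~(\ref{ode}).
This gives a description at time $s+\delta$.

During the step, the probability of any flip and the displacement of $m_w$ are both $O(\delta)$.
The implied constants depend on the network and on $t$ and $\eta$, but not on the description.
Lemma~\ref{tight} therefore gives $\E\|\s-m_W\|^2\le C\Dim/\lambda_s+O(\delta)$ throughout the step.
Apply Lemma~\ref{contract} conditionally on $(\s(0),W)$, average, and use Lemma~\ref{basic}(c).
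The defects satisfy
\[
K_{s+\delta}\le\e^{-\Gamma\delta}K_s+\frac{C\Dim}{\eta\lambda_s}\,\delta+O(\delta^2).
\]
Multiply by $\lambda_{s+\delta}=\e^{\Gamma\delta}\lambda_s$ and add $H(W)$. This yields
\[
\Phi(s+\delta,\lambda_{s+\delta})\le\Phi(s,\lambda_s)+\frac{C\Dim}\eta\,\delta+O(\delta^2).
\]
Sum over the steps, let $\delta\to0$, and use~(\ref{ends}).
\end{pf}

\begin{theorem}
\label{main}
Every network obeying~{\rm(\ref{noise})} and~{\rm(\ref{lip})} satisfies,
for all $t\ge0$ and $0<\eta\le1/2$,
\[
\Cp(t)\le N\e^{-4(1-\eta)\kappa t}\ln2+\frac C\eta\,\Dim\ln\Bigl(1+\frac N\Dim\Bigr).
\]
\end{theorem}

\begin{pf}
Put $t_*=\Gamma^{-1}\ln(1+N/\Dim)$. For $t\le t_*$, use~(\ref{ends}) and Lemma~\ref{prop} with $\lambda=1$.
For $t>t_*$, use $\Cp(t)\le\Cp(t_*)$ and
$N\e^{-\Gamma t_*}=N\Dim/(N+\Dim)\le\Dim\ln(1+N/\Dim)$.
\end{pf}

\section{Dependence on the retention time}
\label{long}

Theorem~\ref{main} allows a plateau. We now show that this plateau can be reached,
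and find how it must decline at very long times.

\subsection{Upper bound at long times}

\begin{theorem}
\label{late}
Assume~{\rm(\ref{noise})} and~{\rm(\ref{lip})}, with $N\ge3$ and $\Dim\ge1$.
Let $\Dim\ln N\le B\le N$. Then
\[
\Cp(t)\le C\Dim\ln\frac{2N}B+C\ln N\qquad\mbox{for }\kappa t\ge\e^{CB}.
\]
\end{theorem}

\begin{pf}
We divide the configurations into a small number of cells, such that two configurations in the same cell
can be made to merge with probability $\e^{-CB}$. Set
\[
\eta=\frac12,\qquad\lambda=\frac\Dim B,\qquad T=\frac12\ln\frac NB,\qquad T'=T+\frac12\ln(8N).
\]
For probability measures $\mu$ and $\nu$, say that $\mu$ {\it $b$-dominates} $\nu$ if
\[
\sum_\s\min\bigl(\e^b\mu(\s),\nu(\s)\bigr)\ge\frac34.
\]
By concavity, a mixture of measures which $b$-dominate $\nu$ also $b$-dominates $\nu$.

{\it Step 1: a common target for each value of a description.}
Let $\s(0)$ be uniform on a non-empty set $U$ of configurations.
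Take a description at time $T$ of cost at most $\Phi(T,\lambda)+1$. By Lemma~\ref{prop},
\[
H(W)\le h:=C\Dim\ln(2N/B),\qquad\mbox{and }h\le CB.
\]
Fix $w$. Let $m(s)$ solve~(\ref{ode}) on $[T,T']$ with $m(T)=m_w$, and put $\nu_w=\pi_{m(T')}$.
Starting from a configuration $y$ at time $T$, let $P_y$ be the law of the network at time $T'$.
Let $Q_y$ be the corresponding law for independent synapses with rates $\bar r(s,m(s))$.

Their mean at time $s$ is $m(s)+\Delta_s(y-m_w)$,
where $\Delta_s$ is diagonal, independent of $y$, with entries in $[0,\e^{-2(s-T)}]$.
The total variation distance between $Q_y$ and $\nu_w$ is thus at most $N\e^{-2(T'-T)}=1/8$.
Define the seminorm
\[
\|x\|_w^2=\int_T^{T'}\|\Delta_sx\|^2\,\dd s.
\]
It obeys $\E\|Z\|_w^2\le\Dim$ by Lemma~\ref{basic}(a).

By Girsanov's formula for jump processes, (\ref{poisson}) and~(\ref{noise}),
the relative entropy of the independent dynamics with respect to the true one is at most
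$\int_T^{T'}\E|r(s,\s(s))-\bar r(s,m(s))|^2\dd s$.
Here the expectation refers to the independent dynamics. Lemma~\ref{basic}(b,c) then gives
\[
\KL(Q_y\|P_y)\le4\|y-m_w\|_w^2+12\pi\Dim\,(T'-T).
\]
By Lemma~\ref{tight}, the right-hand side has mean at most $CB$ when $(y,w)=(\s(T),W)$.

For any two laws, $\E_Q[\ln(Q/P)]_+\le\KL(Q\|P)+1$.
Hence $Q_y\le\e^bP_y$ on a set of $Q_y$-measure at least $7/8$, whenever $b\ge8(\KL(Q_y\|P_y)+1)$.
In that case $P_y$ $b$-dominates $\nu_w$.
By Markov's inequality there is thus a value $b=CB$ such that
$P_{\s(T)}$ $b$-dominates $\nu_W$ with probability at least $7/8$.

{\it Step 2: the cells.}
Let $\mathcal W$ be the set of values $w$ of probability at least $\e^{-8h}$.
It has at most $\e^{8h}$ elements, and $\Prob(W\in\mathcal W)\ge7/8$ by Markov's inequality.
This event and that of Step~1 hold together with probability at least $3/4$.
For at least half of the $x\in U$, they do so with probability at least $1/2$ given $\s(0)=x$.

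For each such $x$, some $w\in\mathcal W$ is such that $P_{\s(T)}$ $b$-dominates $\nu_w$
with conditional probability at least $\e^{-8h}/2$.
Let $P(x,\cdot)$ be the transition kernel from time $0$ to time $T'$.
Then $P(x,\cdot)$ $b'$-dominates $\nu_w$, with $b'=b+8h+1\le CB$.
Assign $x$ to a cell labelled by this $w$.

Start with $U=\{-1,+1\}^N$, and repeat the construction on the unassigned configurations, using new labels.
After $N+1$ rounds we have a partition into at most $M=(N+1)\lceil\e^{8h}\rceil$ cells.
If $x$ and $x'$ share a cell, $\e^{b'}P(x,\cdot)$ and $\e^{b'}P(x',\cdot)$
each cover at least three quarters of the mass of the same $\nu_w$. Therefore
\beq
\sum_\s\min\bigl(P(x,\s),P(x',\s)\bigr)\ge\zeta:=\frac12\,\e^{-b'}.
\label{overlap}
\eeq
The same construction applies to every later time window of length $T'$.

{\it Step 3: coalescence.}
As in~\cite{propp}, start one walker from each of the $2^N$ configurations.
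Suppose that $M+a$ walkers remain at the start of a window, with $a\ge1$.
We can then form $\lceil a/2\rceil$ disjoint pairs, each within a cell.
Move each pair by a maximal coupling, merging its two members if they meet.
Move the other walkers independently.
By~(\ref{overlap}), the mean excess over $M$ is multiplied by at most $1-\zeta/2$.
After $\lceil2N/\zeta\rceil$ windows, at most $M+1$ walkers remain on average.
Since $B\ge\ln N$, this takes a time at most $\e^{CB}$.

Each walker follows the true dynamics.
The state at that time can thus be realised as $F(\s(0))$, with a random map $F$ independent of $\s(0)$.
Consequently
\[
I(\s(0);F(\s(0)))\le H(F(\s(0))\,|\,F)\le\E\ln|{\rm range}\,F|\le\ln(M+1).
\]
This is the required bound, and it persists at later times by monotonicity.
\end{pf}

\subsection{Networks which attain the bounds}

The following construction is a multidimensional version of a familiar idea:
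an analogue memory can be protected by dividing its range into stable wells~\cite{koulakov}.

\begin{proposition}
\label{wells}
Let $1\le p\le N$ be an integer and let $t\ge0$. Put $k=\lfloor N/p\rfloor$ and
$B=4p+4\ln(2+8\kappa Nt)$.
There is a network with time-independent rates in $[\kappa,3\kappa]$
and collective dimension at most $32p$ such that
\[
\Cp(t)\ge\frac p4\ln\frac{pk}{32\pi\e B}-\ln2.
\]
\end{proposition}

\begin{pf}
Form $p$ groups of $k$ synapses, and give constant rates $1$ to those left over.
Let $J(\s)\in[-1,1]^p$ be the vector of group averages, and put $\rho=\sqrt{B/k}$.
Take a maximal subset $\mathcal A$ of $[-1/2,1/2]^p$ with mutual distances at least $4\rho$.
The balls of radius $4\rho$ around its points cover a cube of unit volume.
A ball of radius $R$ has volume at most $(2\pi\e R^2/p)^{p/2}$. Hence
\[
|\mathcal A|\ge\Bigl(\frac{pk}{32\pi\e B}\Bigr)^{p/2}.
\]

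For $a\in\mathcal A$, set $f(J)=a$ on the ball $|J-a|\le\rho$.
This map is 2-Lipschitz on the union of these balls.
By Kirszbraun's extension theorem, followed by projection onto the cube,
it extends to a 2-Lipschitz map from $\mathbb R^p$ to $[-1/2,1/2]^p$.
Give the synapses of group $i$ the rates $r^\pm=2(1\pm f_i(J(\s)))$.
Then~(\ref{lip}) holds with $\|x\|^2=32k|J(x)|^2$, and $\E\|Z\|^2=32p$.

To store a uniformly chosen $a\in\mathcal A$, draw independent synapses with mean $a_i$ in group $i$.
Until $J$ leaves the ball around $a$, the dynamics coincide with the stationary process
in which each synapse is redrawn from this law at rate $4$.
Under that law, $J_i-a_i$ is sub-Gaussian with variance parameter $1/k$,
so that $\E\,\e^{k(J_i-a_i)^2/4}\le\sqrt2$. Therefore
\[
\Prob(|J-a|>\rho)\le2^{p/2}\e^{-B/4}.
\]
The mean number of redrawings before time $t$ is at most $4Nt$.
The probability of leaving the ball is thus at most $(1+4Nt)\,2^{p/2}\e^{-B/4}\le1/2$.
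Fano's inequality gives $\Cp(t)\ge\frac12\ln|\mathcal A|-\ln2$.
\end{pf}

\subsection{Summary}

Let $\Cp^*(t)$ be the supremum of $\Cp(t)$ over all networks
obeying~(\ref{noise}) and~(\ref{lip}) with given $N$, $\kappa$ and $\Dim$. Define
\beq
\Lambda(t)=\Dim\,\ln\frac N{\Dim+\ln(1+\kappa t)}.
\eeq

\begin{theorem}
\label{frontier}
There are universal constants $c,C,N_0>0$ with the following property.
If $N\ge N_0$, $\ln N\le\Dim\le N/\ln^2N$, $0\le\kappa t\le\e^{cN}$ and $0<\eta\le1/2$, then
\beq
c\bigl[N\e^{-4\kappa t}+\Lambda(t)\bigr]\le\Cp^*(t)\le N\e^{-4(1-\eta)\kappa t}+\frac C\eta\,\Lambda(t).
\eeq
In particular, $\Cp^*(t)$ is of order $\Lambda(t)$ for $\frac12\ln(N/\Dim)\le\kappa t\le\e^{cN}$.
\end{theorem}

\begin{pf}
Put $X=N/(\Dim+\ln(1+t))$, so that $\Lambda=\Dim\ln X$.
By taking $c$ small and $N_0$ large, we can make $X$ exceed any fixed constant.

Independent synapses with $r^\pm=1$ have $\Cp(t)\ge N\phi(\e^{-2t},0)\ge N\e^{-4t}/2$.
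Proposition~\ref{wells} with $p=\lfloor\Dim/32\rfloor$ has $pk\ge N/2$ and $B\le CN/X$,
and so gives $\Cp^*(t)\ge c\Lambda$. The larger of these two bounds is at least half of their sum.

For the upper bound, let $C_1\ge1$ be the constant of Theorem~\ref{late}.
Suppose first that $t\le\exp(C_1\Dim\ln N)$.
Then $X\ge cN/(\Dim\ln N)\ge c\sqrt{N/\Dim}$, so that $\ln(1+N/\Dim)\le C\ln X$,
and Theorem~\ref{main} suffices.
Otherwise apply Theorem~\ref{late} with $B=(\ln t)/C_1$, which lies between $\Dim\ln N$ and $N$.
Since $2N/B\le CX$ and $\ln N\le\Dim$, it gives $\Cp(t)\le C\Lambda$.
The last assertion is the case $\eta=1/2$.
\end{pf}

The optimum thus has three regimes: an exponential transient,
a plateau of height $\Dim\ln(N/\Dim)$, and a final decline as $\Dim\ln(N/\ln\kappa t)$.

\section{Learning and forgetting}
\label{landf}

\subsection{Distributed patterns}

Let $\xi\in\{-1,+1\}^N$ be a uniformly random pattern.
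It is written by an arbitrary protocol ending at time $0$, after which the rates do not depend on $\xi$.
Let $\hat\xi\in\{-1,+1\}^N$ be any estimate computed from $\s(t)$, for instance $\s(t)$ itself.
The forgetting curve is the mean overlap $q(t)=\E\langle\xi,\hat\xi\rangle/N$.

\begin{corollary}
For any sequence of networks obeying~{\rm(\ref{noise})} and~{\rm(\ref{lip})} with $\Dim/N\to0$,
\beq
q(t)\le\sqrt{2\ln2}\;\e^{-2\kappa t}+o(1),\qquad\mbox{uniformly in }t\ge0.
\eeq
\end{corollary}

\begin{pf}
Put $q_e=\E\,\xi_e\hat\xi_e$. By independence of the $\xi_e$ and Fano's inequality,
\[
\Cp(t)\ge\sum_eI(\xi_e;\hat\xi_e)\ge\sum_e\phi(q_e,0)\ge\frac N2\,q(t)^2.
\]
Apply Theorem~\ref{main} with $\eta\to0$ so slowly that its second term is $o(N)$.
Finally, $\e^{-2(1-\eta)s}-\e^{-2s}$ tends to zero uniformly in $s\ge0$.
\end{pf}

The corollary applies to the model~(\ref{lmrates}), under the conditions stated there,
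whenever the mean degree diverges.
At every point of the phase diagram with $\Omega,\omega>0$, including the tricritical point,
the limiting overlap is bounded by an exponential.

\subsection{Critical and tricritical modules}

The slow relaxation found in~\cite{lm} is nevertheless an efficient way of using the capacity that remains.
Take $p$ independent modules of $k$ synapses each.
In a module of mean strength $J$, use the homogeneous form of~(\ref{lmrates}), without signals:
\begin{align}
r^+(J)&=\Omega+\frac\alpha2(1+\eps^2J^2)+\frac\beta4(1+J)(1-\eps^2J^2),\nonumber\\
r^-(J)&=\omega+\frac\alpha2(1-\eps^2J^2)+\frac\gamma4(1-J)(1-\eps^2J^2),
\end{align}
with $\Omega,\omega>0$. The drift of $J$ is $P(J)=r^+(J)(1-J)-r^-(J)(1+J)$.
Suppose that $P$ has a zero $J_c\in(-1,1)$ of order $\mu=2$ (critical case) or $\mu=3$ (tricritical case).
Parameters of both kinds are exhibited in~\cite{lm}.
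In this subsection, constants depend on these parameters.

\begin{proposition}
Put $z=3$ in the critical case and $z=2$ in the tricritical case. For all $t\ge1$,
\beq
\Cp(t)\ge p\Bigl(\frac14\ln\frac k{t^z}-C\Bigr).
\eeq
For large $k$ and $(\ln k)/(2\kappa)\le t\le k^{1/4}$, the capacity is of order $p\ln k$,
which is the order of the bound in Theorem~{\rm\ref{main}}.
\end{proposition}

\begin{pf}
Put $w=c\,t^{-1/(\mu-1)}$, with $c$ so small that the interval $|J-J_c|\le2w$
lies in $[-1,1]$ and that $t|P'|\le1/4$ on it.
Solutions of $\dd J/\dd s=P(J)$ which start within $w$ of $J_c$ remain within $\e^{1/4}w$ of $J_c$
up to time $t$. Their mutual distances shrink at most by a factor $\e^{-1/4}$.

The mean strength of a module is $J(s)=J(0)+\int_0^sP(J(s'))\,\dd s'+Y(s)$,
where the martingale $Y$ has $\E Y(t)^2\le Ct/k$.
By Doob's inequality, $\sup_{s\le t}|Y(s)|\le\delta$ with probability at least $1/2$,
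for some $\delta=C\sqrt{t/k}\ge1/k$.
We have $w/\delta=c\sqrt{k/t^z}$, so the first claim is trivial if $\delta>w/3$.
Otherwise Gronwall's inequality, applied up to the exit time from the interval,
shows that on this event there is no exit and $J(s)$ stays within $\e^{1/4}\delta$ of the deterministic solution.

Choose at least $w/(6\delta)$ admissible initial values within $w$ of $J_c$,
with spacing between $4\delta$ and $6\delta$.
Since $4\e^{-1/4}>2\e^{1/4}$, the initial value can be recovered at time $t$ with probability at least $1/2$.
Fano's inequality gives $\frac12\ln(w/6\delta)-\ln2$ nats per module, and independent modules add.
For the last claim, use Theorem~\ref{main} with $\eta=1/2$, $N=pk$ and $\Dim=Cp$.
\end{pf}

\section{Discussion}
\label{disc}

Mean-field interactions between noisy binary synapses can support long-term memory,
but the amount is governed by the collective dimension.
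For rules based on local averages, on a graph of $n$ neurons with mean degree $D$,
it is $O(\ln(1+D))$ bits per neuron.
Additional synapses improve the precision of the collective variables, and so contribute only logarithmically.
In this regime, no choice of cooperative or competitive rule turns the power laws of the
mean synaptic strength into long-term storage of a finite amount of information per synapse.

The hypotheses indicate where more capacity must be sought.
Synapses with hidden states lie outside our class, as do neurons with a slow memory of their own,
and flip rates which vanish in some configurations.
Within the class, long-term storage of order $N$ bits requires $\Dim$ of order $N$.
On a dense network this means, by~(\ref{gain}), a gain of order at least $\sqrt n$.
Interactions within small groups of synapses are one way of raising $\Dim$.
In the setting of Section~\ref{examples}, the natural unit of long-term storage is then
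the group over which plasticity signals are averaged, such as a dendritic branch.

We have not determined the best constants in Theorem~\ref{frontier}.
Nor have we computed the exact capacity of the model~(\ref{lmrates}) on a fully connected graph,
which may lie well below our bound.

\end{document}
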